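\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\aq}{a_{\rm q}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theoremA}{Theorem A}
\numberwithin{equation}{section}

\begin{document}
\title{The cost of following the differential equations of accelerated optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
As the step-size tends to zero, Nesterov's algorithm converges to Polyak's damped oscillator equation. We determine how fast it does so when the error is measured over all iterations and in the worst case over $m$-strongly convex, $L$-smooth functions. For each fixed friction parameter, the order of convergence is not $1$, but is asymptotic to an explicit multiple of $1/\sqrt\kappa$, where $\kappa=L/m$. For friction parameters $\bar b\geq3/\sqrt2$ we find it in closed form for every $\kappa$. No deterministic integrator has a better order. Following a solution with accuracy $\eps$ therefore takes $\exp(\Theta(\sqrt\kappa\log(1/\eps)))$ gradient evaluations, the exponential of the number needed to find its limit. Finally, we show that the loss of order is a consequence of acceleration. If a linear time-invariant system with gradient feedback is $S$ times faster than the gradient flow of the same stiffness, then it can be followed with order at most $48/S$. High-resolution equations attain this bound up to a constant factor.
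\end{abstract}

\section{Introduction}
This paper is concerned with the accuracy with which differential equations describe accelerated optimization algorithms.

Let $\F_{m,L}$, $0<m<L$, be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. We write $x^\star$ for the minimizer of $f\in\F_{m,L}$ and $\kappa=L/m$. For gradient descent, $x_{k+1}=x_k-h\nabla f(x_k)$, matters are simple. The flow $\dot x=-\nabla f(x)$ is contractive, and hence $\|x_k-x(kh)\|\leq Kh\|x_0-x^\star\|$ for small $h$, with a constant $K$ that is independent of $k$, of $f\in\F_{m,L}$ and of the dimension.

Nesterov's algorithm \cite{N14}
\begin{equation}\label{eq:nest}
x_{k+1}=x_k+\beta(x_k-x_{k-1})-h^2\nabla f\big(x_k+\beta(x_k-x_{k-1})\big),
\end{equation}
when suitably tuned, finds $x^\star$ with accuracy $\eps$ in $\mathcal O(\sqrt\kappa\log(1/\eps))$ steps. If $\beta=1-\bar b\sqrt m\,h+\mathcal O(h^2)$, it discretizes Polyak's equation \cite{P64}
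\begin{equation}\label{eq:pol}
\ddot x+\bar b\sqrt m\,\dot x+\nabla f(x)=0 ;
\end{equation}
the standard tuning has $\bar b=2$. Sanz-Serna and Zygalakis \cite{SZ} constructed Lyapunov functions for \eqref{eq:nest} and \eqref{eq:pol}. They proved that the iterates and the discrete Lyapunov function converge to their continuous counterparts as $h\downarrow0$, $kh\to t$. Their decay estimates hold for all times and uniformly in $\F_{m,L}$, whereas the limit is taken for fixed $f$ and $t$. It is then natural to ask: \emph{how close is the algorithm to the equation, for all times and uniformly in $\F_{m,L}$?}

The literature that followed \cite{SBC} has mostly compared the \emph{decay rates} of algorithms and equations, and these are now well understood. The rates of \cite{SZ} were improved in \cite{ADR,DSZ}, and sharp rates appear in \cite{PS,PT}. Less is known about the \emph{trajectories}. For a fixed smooth $f$, the classical theory of discretizations near a stable equilibrium \cite{St} gives an error $\mathcal O(h)$ for all times, with a constant that depends on $f$. Orvieto and Lucchi \cite{OL} obtained bounds for all times for gradient descent, and shadowing results for the Heavy Ball method when $f$ is quadratic or nearly so. They left momentum methods on general strongly convex functions open and suggested that the difficulty is tied to acceleration. Attia and Koren \cite{AK} showed that Nesterov's method for convex functions may amplify perturbations by a factor $\exp(ch^2Lk)$; this factor tends to $1$ in the limit $kh\to t$. It is also known that the contraction of \eqref{eq:pol} in a quadratic norm requires $\bar b>\sqrt\kappa-1$ (see e.g.\ \cite{Mo}). None of these results determines the order of convergence or limits what a better integrator could achieve.

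In this work:
\begin{enumerate}
\item We show that the worst-case distance between \eqref{eq:nest} and \eqref{eq:pol} has order less than $1$ in $h$ precisely when $\bar b<\sqrt\kappa-1$. For $\bar b=2$ this means $\kappa>9$, and the order is asymptotic to $4\sqrt2/(3\sqrt\kappa)$. For $\bar b\geq3/\sqrt2$ we find the order in closed form. For instance, if $\bar b=3/\sqrt2$ and $\kappa\geq10$, the distance is $h^{\theta+o(1)}$ with
\begin{equation}\label{eq:best}
\frac1\theta=\frac{\kappa-1}{\sqrt{4\kappa-5}}-\frac12 .
\end{equation}
\item We prove that the equation, rather than the algorithm, is responsible for this. With $\theta$ as in \eqref{eq:best}, the best deterministic integrator needs $\eps^{-1/\theta+o(1)}$ evaluations of $f$ and $\nabla f$ to follow a solution with accuracy $\eps$. This holds in dimension four and even if $x^\star$ is known.
\item We establish matching bounds for general state-space systems of the kind used in \cite{FRMP,SZ}. For almost every $(m,L)$ the order is $a/(a+\mu_+)$, where $a$ is the worst-case decay rate and $\mu$ is given by an eigenvalue problem. We deduce that \emph{a system that accelerates by a factor $S$ can only be followed with order $\mathcal O(1/S)$}, and that this is sharp.
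\end{enumerate}

Section~\ref{sec:prelim} sets up the problem. The error bound is derived in Section~\ref{sec:upper}, and its optimality, which is the main part of the work, in Section~\ref{sec:lower}. Section~\ref{sec:pol} applies the results to \eqref{eq:nest}--\eqref{eq:pol} and Section~\ref{sec:other} to other equations. The Appendix shows that the cost is exponential in $\sqrt\kappa$ already at a fixed accuracy.

\section{Preliminaries}\label{sec:prelim}
Throughout, $K$ and $c$ denote positive constants that may change from line to line. They may depend on the equation and on $m$, $L$, but not on $f$, the dimension $d$, the step-size $h$ or the accuracy $\eps$.

\subsection{Continuous-time systems}
We consider systems
\begin{equation}\label{eq:sys}
\dot\xi=A\xi+B\nabla f(y),\qquad y=C\xi,
\end{equation}
where $\xi\in(\R^d)^n$ and the real matrices $A$, $B$, $C$ have sizes $n\times n$, $n\times1$, $1\times n$. They act through Kronecker products with $I_d$, which we omit. Equation \eqref{eq:pol} has this form with $\xi=(\dot x/\sqrt m,x)$ and $y=x$.

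We assume that $(A,B)$ is controllable, $(C,A)$ is observable and $A$ is singular. There is then $v_0\in\R^n$ with $Av_0=0$, $Cv_0=1$, and $\xi^\star=v_0\otimes x^\star$ is an equilibrium. In the proofs we translate so that $x^\star=0$. Any two solutions of \eqref{eq:sys} with the same $f$ satisfy
\begin{equation}\label{eq:obs}
\|\xi(t)-\widetilde\xi(t)\|^2\leq K\int_t^{t+1}\|y(s)-\widetilde y(s)\|^2\,ds .
\end{equation}
Indeed, by variation of constants the right-hand side bounds $\int_0^1\|Ce^{As}(\xi(t)-\widetilde\xi(t))\|^2ds$, and the observability Gramian is positive definite.

Let $\Gamma(t)$ be the supremum of $\|\xi(t)-\xi^\star\|/\|\xi(0)-\xi^\star\|$ over all $d$, all $f\in\F_{m,L}$ and all $\xi(0)\neq\xi^\star$. Since $\Gamma$ is submultiplicative and locally bounded, the \emph{decay rate}
\[
a=a(m,L)=-\lim_{t\to\infty}t^{-1}\log\Gamma(t)
\]
exists, and $e^{-at}\leq\Gamma(t)\leq K_{a'}e^{-a't}$ for each $a'<a$. We always assume that $a>0$.

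For $\tau\in\Cx$ put $A_\tau=A+\tau BC$, and set $\tau_0=(L+m)/2$, $\Delta=(L-m)/2$. We need three further rates:
\begin{align*}
a^\circ&=\lim_{\eta\downarrow0}a(m+\eta,L-\eta)\qquad\text{(with $A$, $B$, $C$ fixed)},\\
\aq&=-\max\{\re s:\ s\in\operatorname{spec}A_\tau,\ \tau\in[m,L]\},\\
\mu&=\max\{\re s:\ s\in\operatorname{spec}A_\tau,\ \tau\in\Cx,\ |\tau-\tau_0|\leq\Delta\}.
\end{align*}
The number $\aq$ is the decay rate for quadratic $f$. It depends continuously on $(m,L)$, so that $a\leq a^\circ\leq\aq$. With $\mu_+=\max(\mu,0)$, we define
\begin{equation}\label{eq:theta}
\theta=\frac{a}{a+\mu_+},\qquad \theta^\circ=\frac{a^\circ}{a^\circ+\mu_+}.
\end{equation}

\begin{remark}\label{rem:ae}
Clearly $\theta\leq\theta^\circ$, with equality if $a=\aq$ or $\mu\leq0$. On each line $m+L={\rm const}$, the rate $a$ is a monotone function of $L-m$ and has at most countably many jumps. Hence $\theta=\theta^\circ$ for almost every $(m,L)$. We do not know whether exceptions occur.
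\end{remark}

\subsection{Discretizations and their cost}
A \emph{consistent discretization} of \eqref{eq:sys} is a recursion $\xi_{k+1}=\Psi_h(\xi_k)$, $\xi_0=\xi(0)$, that uses a fixed number of gradient evaluations per step and satisfies, for small $h$,
\begin{equation}\label{eq:cons}
\big\|\Psi_h(\xi)-\xi-h\big(A\xi+B\nabla f(C\xi)\big)\big\|\leq Kh^2\|\xi-\xi^\star\|.
\end{equation}
Euler's rule is an example. So is \eqref{eq:nest}, with the state $\xi_k=(d_k,x_k)$, $d_k=(x_k-x_{k-1})/(\sqrt m h)$, used in \cite{SZ}:
\[
d_{k+1}=\beta d_k-\frac h{\sqrt m}\nabla f(x_k+\sqrt m h\beta d_k),\qquad x_{k+1}=x_k+\sqrt m h\,d_{k+1}.
\]

By a \emph{problem} we mean a dimension $d$, a function $f\in\F_{m,L}$ and an initial state with $\|\xi(0)-\xi^\star\|\leq1$. The error of a discretization is
\[
E(h)=\sup_{\rm problems}\ \sup_{k\geq0}\|C\xi_k-y(kh)\| .
\]
More generally, an \emph{integrator} is any deterministic procedure that receives $\xi(0)$, evaluates $f$ and $\nabla f$ at adaptively chosen points, and returns a curve $\widehat y$. We denote by $N(\eps)$ the least number of evaluations with which some integrator guarantees $\sup_{t\geq0}\|\widehat y(t)-y(t)\|\leq\eps$ for all problems.

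\section{An error bound for all times}\label{sec:upper}
We begin with a Lyapunov function for the difference of two solutions. This is a standard application of the circle criterion.

\begin{lemma}\label{lem:sep}
For each $\sigma>\mu$, any two solutions of \eqref{eq:sys} satisfy $\|\xi(t)-\widetilde\xi(t)\|\leq K_\sigma e^{\sigma t}\|\xi(0)-\widetilde\xi(0)\|$, $t\geq0$.
\end{lemma}
\begin{proof}
The matrix $A'=A_{\tau_0}-\sigma I$ is Hurwitz. With $G(s)=C(sI-A_{\tau_0})^{-1}B$ we have
\[
\det(sI-A_{\tau_0+\zeta})=\det(sI-A_{\tau_0})\,(1-\zeta G(s)),
\]
and therefore $\Delta|G(s)|<1$ for $\re s\geq\sigma$. As $G(\infty)=0$, the bounded real lemma \cite{BEFB} provides $P\succ0$ with
\[
\left[\begin{matrix}PA'+A'^{T}P+\Delta^2C^TC&PB\\B^TP&-1\end{matrix}\right]\preceq0 .
\]
The map $y\mapsto\nabla f(y)-\tau_0y$ is $\Delta$-Lipschitz. Hence $e^{-2\sigma t}(\xi-\widetilde\xi)^TP(\xi-\widetilde\xi)$ is nonincreasing.
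\end{proof}

We now balance this growth against the decay of the solutions, a device familiar from the approximation of attractors \cite{BV}.

\begin{theorem}\label{th:upper}
For every consistent discretization and every $\eta>0$, if $h$ and $\eps$ are sufficiently small,
\[
E(h)\leq h^{\theta-\eta},\qquad N(\eps)\leq\eps^{-1/\theta-\eta}.
\]
\end{theorem}
\begin{proof}
Let $\varphi_t$ be the flow of \eqref{eq:sys}. The vector field is globally Lipschitz and vanishes at $0$, so \eqref{eq:cons} gives $\|\Psi_h(\xi)-\varphi_h(\xi)\|\leq Kh^2\|\xi\|$.

Fix $a'\in(0,a)$ and $\sigma>\mu_+$. Choose $T_0>0$ such that $\Gamma(t)\leq\frac12e^{-a't}$ for $t\geq T_0$, and let $k_0=\lceil T_0/h\rceil$. The usual error bound on a finite interval gives $\|\Psi_h^k(\xi)-\varphi_{kh}(\xi)\|\leq Kh\|\xi\|$ for $k\leq k_0$. Thus $\|\Psi_h^{k_0}(\xi)\|\leq e^{-a'k_0h}\|\xi\|$ for small $h$ and, by iteration, $\|\xi_k\|\leq Ke^{-a'kh}$ for all $k$. By Lemma~\ref{lem:sep}, with $t=kh$,
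\[
\|\xi_k-\xi(t)\|\leq\sum_{j<k}\big\|\varphi_{(k-j-1)h}(\Psi_h(\xi_j))-\varphi_{(k-j-1)h}(\varphi_h(\xi_j))\big\|\leq Khe^{\sigma t}.
\]
The left-hand side is also at most $Ke^{-a't}$, and $\min(he^{\sigma t},e^{-a't})\leq h^{a'/(a'+\sigma)}$. Taking $a'$ close to $a$ and $\sigma$ close to $\mu_+$ proves the first bound.

Now run the discretization up to time $2\log(1/h)/a'$, interpolate linearly, and keep the last value thereafter. Since $\dot y$ is $K$-Lipschitz, this integrator shows that
\begin{equation}\label{eq:EN}
N\big(E(h)+Kh^2\big)\leq Kh^{-1}\log(1/h).
\end{equation}
The second bound follows.
\end{proof}

\section{Optimality of the bound}\label{sec:lower}
Theorem~\ref{th:upper} allows a solution to decay at the slowest possible rate while its neighbours move away from it at the fastest possible rate. We now construct convex functions for which both things happen at once. The variable is split as $y=(w,z)$, with $z\in\Cx=\R^2$. The component $w$ decays slowly and serves as a clock. The clock rotates the Hessian in the $z$-plane and so produces a parametric resonance. The resonance then amplifies a perturbation that the integrator has not seen.

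Two of the ingredients are classical. Complex feedback gains may be imitated by real, time-dependent ones (see \cite{HP} for the related theory of stability radii). Perturbations hidden between the evaluation points are the usual tool in the complexity theory of initial value problems \cite{Ka}. Our task is to realize both with an autonomous gradient, without leaving $\F_{m,L}$ and without loss in the exponents.

\subsection{The construction}
We fix $\eta\in(0,1)$, numbers $m<m_1<L_1<L$, a complex number $\zeta$ with $|\zeta|<\Delta$, and an eigenvalue $\sigma_1+i\Omega$ of $A_{\tau_0+\zeta}$. Constants may depend on these choices. We put
\[
a_1=a(m_1,L_1),\qquad T=\frac{1-\eta}{a_1}\log\frac1\eps ,
\]
and fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

\emph{First step: the clock.} We find $F\in\F_{m_1,L_1}$, minimized at $0$, and a solution of \eqref{eq:sys} for $F$ with initial state of norm at most $1$. Its output $w(t)$ will be such that $r(t)=-\log\|w(t)\|$ has a Lipschitz derivative on $[0,\infty)$ and
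\begin{equation}\label{eq:clock}
c\leq r'\leq K,\qquad|r''|\leq K,\qquad|r(0)|\leq K,\qquad r(T)\leq a_1T+K .
\end{equation}
Here and below, bounds on second derivatives hold almost everywhere.

By the definition of $a_1$, there are $F^0\in\F_{m_1,L_1}$, minimized at $0$, and a solution $\xi^0$ with $\|\xi^0(0)\|=1$, $\|\xi^0(T)\|\geq\frac12e^{-a_1T}$. The norm of its output need not be monotone, so we combine several shifted copies. Put $D=\|\xi^0\|^2>0$ and $u=\|C\xi^0\|^2$. Then $u,|u'|,|u''|\leq KD$ and $D(t+s)\leq Ke^{-a_1s}D(t)$ for $s\geq0$. By \eqref{eq:obs}, $\int_0^1u(t+s)\,ds\geq cD(t)$. For a large constant $R$ it follows that
\[
\int_0^Rs\,u'(t+s)\,ds=R\,u(t+R)-\int_0^Ru(t+s)\,ds\leq-cD(t).
\]
The integrand on the left has Lipschitz constant at most $KD(t)$. Hence, for a large constant $j_0$, its Riemann sum with nodes $s_j=jR/j_0$, $1\leq j\leq j_0$, is also at most $-cD(t)$. Define
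\[
w(t)=\big(k_jC\xi^0(t+s_j)\big)_{j=1}^{j_0},\qquad F(w)=\sum_jk_j^2F^0(w_j/k_j),\qquad k_j=k\sqrt j .
\]
Then $F\in\F_{m_1,L_1}$, and $w$ is the output of the solution $(k_j\xi^0(t+s_j))_j$. Its initial state has norm at most $1$ if the constant $k>0$ is small. The function $U=\|w\|^2$ satisfies $U'\leq-cD$ and $U,|U'|,|U''|\leq KD$. Moreover, $U(t)\geq U(t)-U(t+1)\geq cD(t)$, because $|D'|\leq KD$. Since $r=-\frac12\log U$, this proves \eqref{eq:clock}.

Extend $r$ to $t<0$ by its tangent at $0$ and put $\vartheta(w)=r^{-1}(-\log\|w\|)$ for $w\neq0$. This function reads the time from the clock:
\[
\vartheta(w(t))=t,\qquad\|\nabla\vartheta(w)\|\leq K/\|w\|,\qquad\|\nabla^2\vartheta(w)\|\leq K/\|w\|^2 .
\]

\emph{Second step: the objective.} For $Q\geq1$ let
\begin{gather*}
f_\emptyset(w,z)=F(w)+\frac{\tau_0}2|z|^2+X(w,z)H(w,z),\\
H=\frac12\re\big(\bar\zeta e^{-2i\Omega\vartheta(w)}z^2\big),\qquad X=\chi\Big(\frac1Q\log\frac{\|w\|}{|z|}\Big),
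\end{gather*}
with $XH=0$ if $w=0$ or $z=0$. On the support of $X$ we have $|z|\leq e^{-Q}\|w\|$. There, with $K$ independent of $Q$,
\[
|H|\leq K|z|^2,\qquad\|\nabla H\|\leq K|z|,\qquad\|\nabla X\|\leq\frac K{Q|z|},\qquad\|\nabla^2X\|\leq\frac K{Q|z|^2}.
\]
The $zz$-block of $\nabla^2H$ has norm $|\zeta|$, and the other blocks have norm at most $Ke^{-Q}$. Consequently $\nabla f_\emptyset$ is Lipschitz, and $\nabla^2f_\emptyset$ is within $K/Q$ of a block diagonal matrix whose blocks have spectra in $[m_1,L_1]$ and $[\tau_0-|\zeta|,\tau_0+|\zeta|]$. We fix $Q$ so large that $f_\emptyset\in\F_{m+c,L-c}$.

Since $\nabla(XH)$ vanishes for $z=0$, the minimizer of $f_\emptyset$ is $0$ and $y_\emptyset(t)=(w(t),0)$ is the output of a solution $\xi_\emptyset$. Furthermore,
\begin{equation}\label{eq:gradz}
\nabla_zf_\emptyset=\tau_0z+\zeta e^{2i\Omega\vartheta(w)}\bar z\qquad\text{if }|z|<e^{-2Q}\|w\| .
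\end{equation}

\emph{Third step: the resonance.} In a frame that rotates with angular velocity $\Omega$, the force \eqref{eq:gradz} leads to the real-linear operator
\[
\mathcal LZ=(A_{\tau_0}-i\Omega I)Z+\zeta B\,\overline{CZ},\qquad Z\in\Cx^n .
\]
By observability, $A_{\tau_0+\zeta}$ has an eigenvector $v$ for $\sigma_1+i\Omega$ with $Cv=1$, and then $\mathcal Lv=\sigma_1v$. Regard $\mathcal L$ as a real $2n\times2n$ matrix and let $\nu$ be an eigenvalue with the largest real part $\sigma$. Then
\begin{equation}\label{eq:semigroup}
\sigma\geq\sigma_1,\qquad\|e^{t\mathcal L}\|\leq K(1+t)^{2n}e^{\sigma t}\quad(t\geq0).
\end{equation}
Let $\ell:\Cx^n\to\Cx$ be a nonzero real-linear map with $\ell(\mathcal LZ)=\nu\ell(Z)$. It does not vanish identically on $B\Cx$. Otherwise we would have $\ell((A-i\Omega I)Z)=\nu\ell(Z)$, and $\ell$ would vanish on all the subspaces $(A-i\Omega I)^jB\Cx$, which span $\Cx^n$ by controllability. After scaling $\ell$, we may therefore choose $z_0\in\Cx$ with $|z_0|=1$ and $\ell(Bz_0)=1$. By continuity there is $t_0\in(0,1]$ such that
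\begin{equation}\label{eq:t0}
\re\big[e^{-\nu t}\ell(Be^{-i\Omega t}z_0)\big]\geq\tfrac12,\qquad0\leq t\leq t_0 .
\end{equation}

\emph{Fourth step: the hidden perturbation.} For an integer $M\geq1$, let $t_j=jt_0/(2M)$, $1\leq j\leq M$. Let $\mathcal B_j$ be the closed ball with centre $y_\emptyset(t_j)$ and radius $\varrho=c_1/M$. On $[0,t_0]$ we have $(d/dt)\|w\|\leq-c$ and $\|\dot w\|\leq K$. If the constant $c_1$ is small, the balls are therefore disjoint, and they lie at distance at least $c$ from the set $\{\|w\|\leq\|w(t_0)\|\}$. For $J\subset\{1,\dots,M\}$ define
\[
f_J=f_\emptyset+\sum_{j\in J}\phi_j,\qquad\phi_j(y)=\lambda\varrho\,\re(\bar z_0z)\;\chi\big(3-2\|y-y_\emptyset(t_j)\|/\varrho\big).
\]
The function $\phi_j$ is supported in $\mathcal B_j$, with $\|\nabla\phi_j\|\leq K\lambda\varrho$ and $\|\nabla^2\phi_j\|\leq K\lambda$. For small $\lambda>0$, each $f_J$ thus belongs to $\F_{m,L}$ and is minimized at $0$. We denote by $\xi_J$ the solution for $f_J$ that starts at $\xi_\emptyset(0)$, and by $y_J=(w_J,z_J)$ its output.

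\begin{lemma}\label{lem:key}
The constant $\lambda$ may be chosen so that the following holds for all sufficiently small $\eps$, all $M$ and all $J$. If $\sup_{t\geq0}\|y_J(t)-y_\emptyset(t)\|\leq2\eps$, then
\[
\frac{|J|}{M^2}\leq K\eps^{\,1+(1-\eta)\sigma_+/a_1}.
\]
\end{lemma}
\begin{proof}
Put $\mathcal I=\lambda|J|/M^2$ and $p(t)=\nabla_z(f_J-f_\emptyset)(y_J(t))$. We first estimate this force on $[0,t_0]$, with constants independent of $\lambda$.

Along $y_\emptyset$ we have $\nabla(f_J-f_\emptyset)=(0,g(t)z_0)$ with $0\leq g\leq\lambda\varrho$. The curve $y_\emptyset$ spends a time at most $K/M$ in each ball. It spends a time at least $c/M$ in the concentric ball of half the radius, where $g=\lambda\varrho$ if $j\in J$. Hence $c\mathcal I\leq\int_0^{t_0}g\,dt\leq K\mathcal I$. Viewing $\xi_\emptyset$ as an approximate solution for $f_J$, Gronwall's lemma gives $\|\xi_J-\xi_\emptyset\|\leq K\mathcal I$ on $[0,t_0]$. Therefore $|p-gz_0|\leq K\lambda\mathcal I$ on that interval. We now fix $\lambda$ so small that, by \eqref{eq:t0},
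\begin{equation}\label{eq:kick}
\int_0^{t_0}|p|\,dt\leq K\mathcal I,\qquad\re\int_0^{t_0}e^{-\nu t}\ell\big(Be^{-i\Omega t}p\big)\,dt\geq c\mathcal I .
\end{equation}

For $t\geq t_0$ and small $\eps$, the hypothesis keeps $y_J(t)$ outside the balls. From then on $p=0$, and $\xi_J$ and $\xi_\emptyset$ solve the same equation. Let $e^{i\Omega t}Z(t)\in\Cx^n$ be the $z$-part of the state $\xi_J(t)$. By \eqref{eq:obs},
\begin{equation}\label{eq:small}
\|Z(t)\|\leq K\eps,\qquad t\geq t_0 .
\end{equation}

For $t\leq T$, \eqref{eq:clock} gives $\|w(t)\|\geq c\eps^{1-\eta}$. The hypothesis then implies $|z_J|\leq K\eps^\eta\|w_J\|$ and $|\vartheta(w_J(t))-t|\leq K\eps^\eta$. Thus \eqref{eq:gradz} applies and, on $[0,T]$,
\begin{equation}\label{eq:Z}
\dot Z=\mathcal LZ+Be^{-i\Omega t}p+\mathcal R,\qquad Z(0)=0,\qquad\|\mathcal R\|\leq K\eps^\eta\|Z\| .
\end{equation}
Let $Y=\max_{[0,T]}e^{-\sigma t}\|Z(t)\|$. Variation of constants, \eqref{eq:semigroup} and \eqref{eq:kick} give
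\[
Y\leq K(1+T)^{2n}(\mathcal I+T\eps^\eta Y).
\]
Since $(1+T)^{2n+1}\eps^\eta\to0$ as $\eps\downarrow0$, we obtain $Y\leq K(1+T)^{2n}\mathcal I$. Applying $\ell$ to \eqref{eq:Z} and using \eqref{eq:kick}, we find, for $t_0\leq t\leq T$ and small $\eps$,
\[
\re\big[e^{-\nu t}\ell(Z(t))\big]\geq c\mathcal I-KT\eps^\eta Y\geq\tfrac c2\,\mathcal I .
\]
Comparison with \eqref{eq:small} yields $\mathcal I\leq K\eps e^{-\sigma t}$. It remains to take $t=T$ if $\sigma>0$ and $t=t_0$ otherwise.
\end{proof}

\subsection{The lower bound}
We can now state the counterpart of Theorem~\ref{th:upper}.

\begin{theorem}\label{th:lower}
For every consistent discretization and every $\eta>0$, if $h$ and $\eps$ are sufficiently small,
\[
E(h)\geq h^{\theta^\circ+\eta},\qquad N(\eps)\geq\eps^{-1/\theta^\circ+\eta}.
\]
As a result, whenever $\theta=\theta^\circ$, and in particular for almost every $(m,L)$,
\[
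E(h)=h^{\theta+o(1)},\qquad N(\eps)=\eps^{-1/\theta+o(1)} .
\]
\end{theorem}
\begin{proof}
Suppose that an integrator guarantees accuracy $\eps$ with at most $N\geq1$ evaluations. Run it on $f_\emptyset$ from $\xi_\emptyset(0)$, take $M=2N$, and let $J$ index the balls that contain no evaluation point. Then $|J|\geq N$. The integrator receives the same answers for $f_J$ as for $f_\emptyset$, so it returns the same curve, and $\|y_J-y_\emptyset\|\leq2\eps$ for all $t$. By Lemma~\ref{lem:key},
\[
N\geq c\,\eps^{-1-(1-\eta)\sigma_+/a_1}.
\]
In the construction, $\eta$ may be taken arbitrarily small and $a_1$ arbitrarily close to $a^\circ$. By continuity of the eigenvalues, $\sigma_1\leq\sigma$ may be taken arbitrarily close to $\mu$. This proves the bound for $N(\eps)$. The bound for $E(h)$ follows from \eqref{eq:EN}, because $\theta^\circ\leq1<2$.
\end{proof}

All the functions used have the same minimizer, so knowledge of $x^\star$ does not help the integrator. Since $f_J=f_\emptyset$ near every evaluation point, neither does access to higher derivatives.

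\begin{remark}\label{rem:dim}
The dimension of the clock may depend on $\eps$. One may instead take $F(w)=\tau|w|^2/2$ on $\Cx$, with $m<\tau<L$, and let $w(t)$ be a multiple of $e^{st}$, with $s\in\operatorname{spec}A_\tau$. Then \eqref{eq:clock} holds with $a_1=-\re s$. The lower bounds with $\aq$ in place of $a^\circ$ therefore hold in dimension $d=4$.
\end{remark}

\begin{remark}
Randomization can at most halve the exponent $1/\theta^\circ$. Suppose that a randomized integrator with $N$ evaluations succeeds on each problem with probability at least $2/3$, and take $M=4N$. Some ball $\mathcal B_j$ is visited with probability at most $1/4$ in the run on $f_\emptyset$. With positive probability the runs on $f_\emptyset$ and $f_{\{j\}}$ then coincide and both succeed. Lemma~\ref{lem:key} with $|J|=1$ gives $N\geq\eps^{-1/(2\theta^\circ)+o(1)}$.
\end{remark}

\section{The Polyak equation and Nesterov's algorithm}\label{sec:pol}
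For \eqref{eq:pol}, the orders \eqref{eq:theta} are non-dimensional and depend only on $\bar b$ and $\kappa$. We may then set $m=1$, $L=\kappa$. The eigenvalues of $A_\tau$ are the roots of $s^2+\bar bs+\tau$.

\begin{lemma}\label{lem:mu}
If $\bar b\geq\sqrt\kappa-1$, then $\mu\leq0$. If $0<\bar b<\sqrt\kappa-1$, then
\[
\mu=\frac{\kappa-1}{2\sqrt{2(\kappa+1)-\bar b^2}}-\frac{\bar b}2>0 .
\]
\end{lemma}
\begin{proof}
We have to maximize $\re s$ subject to $|s^2+\bar bs+\tau_0|\leq\Delta$. For $s=i\Omega$,
\[
|s^2+\bar bs+\tau_0|^2-\Delta^2=(\Omega^2-\sqrt\kappa)^2+\big(\bar b^2-(\sqrt\kappa-1)^2\big)\Omega^2 .
\]
If $\bar b>\sqrt\kappa-1$ this is positive. No root then crosses the imaginary axis as $\tau$ moves from $\tau_0$ within the disc, and $\mu<0$.

If $\bar b\leq\sqrt\kappa-1$, put $\omega^2=\tau_0-\bar b^2/4$, so that $4\omega^2\geq(\sqrt\kappa+1)^2>2\Delta$. For $s=-\bar b/2+u+i\Omega$,
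\[
|s^2+\bar bs+\tau_0|^2=(u^2+\Omega^2-\omega^2)^2+4u^2\omega^2 .
\]
The largest admissible $u$ is $\Delta/(2\omega)<\omega$, attained when $\Omega^2=\omega^2-u^2$. This gives the formula. The sign of $\mu$ is that of
\[
(\kappa-1)^2-\bar b^2\big(2(\kappa+1)-\bar b^2\big)=\big((\sqrt\kappa-1)^2-\bar b^2\big)\big((\sqrt\kappa+1)^2-\bar b^2\big).\qedhere
\]
\end{proof}

For the decay rate we rely on \cite[Theorem 3.1]{PT}, whose first part goes back to \cite{ADR} (see also \cite{DSZ}). Consider $\ddot x+b\dot x+\nabla f(x)=0$, for which $\aq=\frac12\re\big(b-\sqrt{b^2-4m}\big)$. That theorem shows that $a(m,L)\geq\min(b/3,\aq)$ for all $L$. It also provides, for each $a'\in(b/3,\aq)$, a finite $L$, a function in $\F_{m,L}$ and a nonzero solution whose norm decays exactly like $e^{-a't}$. Hence $a(m,L)\downarrow\min(b/3,\aq)$ as $L\uparrow\infty$. For $m=1$ this limit is
\[
a_\infty(\bar b)=\begin{cases}\bar b/3,&\bar b\leq3/\sqrt2,\\[2pt] \frac12\big(\bar b-\sqrt{\bar b^2-4}\big),&\bar b\geq3/\sqrt2.\end{cases}
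\]

\begin{theorem}\label{th:pol}
Consider \eqref{eq:pol} with $\bar b>0$, and the algorithm \eqref{eq:nest} with $\beta=1-\bar b\sqrt mh+\mathcal O(h^2)$. The orders in Theorems~\ref{th:upper} and \ref{th:lower} have the following properties.
\begin{enumerate}
\item If $\bar b\geq\sqrt\kappa-1$, then $\theta=\theta^\circ=1$. Otherwise $\theta\leq\theta^\circ<1$.
\item If $3/\sqrt2\leq\bar b<\sqrt\kappa-1$, then $E(h)=h^{\theta+o(1)}$ and $N(\eps)=\eps^{-1/\theta+o(1)}$, with
\[
\theta=\frac{\bar b-\sqrt{\bar b^2-4}}{(\kappa-1)\big/\sqrt{2(\kappa+1)-\bar b^2}\;-\sqrt{\bar b^2-4}} .
\]
The same is true if only problems with $d=4$ are allowed.
\item For each fixed $\bar b>0$, both $\sqrt\kappa\,\theta$ and $\sqrt\kappa\,\theta^\circ$ converge to $\sqrt8\,a_\infty(\bar b)$ as $\kappa\uparrow\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item follows from Lemma~\ref{lem:mu}. For $\bar b\geq3/\sqrt2$ we have $a_\infty\leq a\leq a^\circ\leq\aq=a_\infty$, and the second item follows from the lemma and Remark~\ref{rem:dim}. For the third, note that $a(1,\kappa)\leq a^\circ\leq a(1+\eta,\kappa-\eta)$ for small $\eta>0$. Letting first $\kappa\uparrow\infty$ and then $\eta\downarrow0$, and using the continuity of $\min(b/3,\aq)$ in $m$, we see that $a$ and $a^\circ$ tend to $a_\infty$. Finally, $\mu\sim\sqrt{\kappa/8}$.
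\end{proof}

The limit in the third item is largest, and equal to $2$, for $\bar b=3/\sqrt2$. The second item then reduces to \eqref{eq:best}, and $\kappa=10^2$, $10^4$, $10^6$ give $1/\theta\approx4.5$, $49.5$, $499.5$. For the standard value $\bar b=2$ and $\kappa>9$, we have $\mu=\sqrt{(\kappa-1)/8}-1$ and
\[
\frac2{2+3\mu}\leq\theta\leq\theta^\circ\leq\sqrt{\frac8{\kappa-1}} .
\]
In this case we do not have a closed formula, but the lower estimate is asymptotically exact.

\begin{remark}
There is no conflict with the bound $\mathcal O(h)$ for a fixed smooth $f$. Our results show that, for $\bar b<\sqrt\kappa-1$, the constant in that bound cannot be controlled by $m$ and $L$. Note also that we compare trajectories with the same initial state. Whether a better order is possible when that state may be perturbed, as in the shadowing results of \cite{OL}, is not decided here.
\end{remark}

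\section{High-resolution and other equations}\label{sec:other}
One might hope to replace \eqref{eq:pol} by an accelerated equation that is easier to follow. We now prove that the class \eqref{eq:sys} contains no such equation.

Any decay rate can be obtained by rescaling $t$, so a normalization is needed to define acceleration (cf.\ \cite{MJ}). We use the stiffness
\[
\Lambda=\max\{|s|:\ s\in\operatorname{spec}A_\tau,\ \tau\in[m,L]\},
\]
which limits the step-size of explicit methods. The gradient flow has $\aq/\Lambda=1/\kappa$. Accordingly, we call
\[
S=\kappa\,\aq/\Lambda
\]
the \emph{speed-up} of \eqref{eq:sys}. It is non-dimensional and is determined by quadratic objectives alone. Equation \eqref{eq:pol} with $\bar b=2$ has $S=\sqrt\kappa$.

\begin{theorem}\label{th:trade}
Every system \eqref{eq:sys} that satisfies the assumptions of Section~\ref{sec:prelim} has $\theta^\circ\leq48/S$, whatever the value of $n$. Moreover, $N(\eps)\geq\eps^{-S/48+o(1)}$ already for problems with $d=4$.
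\end{theorem}
\begin{proof}
We use a function familiar from the gain-margin approach to optimization algorithms \cite{UPS}:
\[
\psi(s)=\frac{\det(sI-A_L)}{\det(sI-A_m)} .
\]
Since $\det(sI-A_\tau)$ is affine in $\tau$ and $A$ is singular, $\psi(0)=\kappa$; also $\psi(\infty)=1$. A point $s\notin\operatorname{spec}A_m$ is an eigenvalue of $A_\tau$, $\tau\neq m$, if and only if $\psi(s)=(\tau-L)/(\tau-m)$. This M\"obius map of $\tau$ sends $(m,L]$ onto $(-\infty,0]$. It sends the disc $|\tau-\tau_0|\leq\Delta$, with $m$ removed, onto the closed left half-plane.

It follows that $\psi$ is analytic with positive real part in $\re s>\mu_+$. Likewise, the principal root $\sqrt\psi$ is analytic with positive real part in $\re s>-\aq$ and in $|s|>\Lambda$. For real $s\geq0$ we have $\psi(s)>0$.

Harnack's inequality for $\re\sqrt\psi$ in $|s|>\Lambda$ gives $\psi(3\Lambda)\leq4$. In a half-plane $\re s>s_0$, the same inequality says that $(s-s_0)u(s)$ is nondecreasing on the real axis for every positive harmonic $u$. Therefore
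\[
\psi(s)\geq\frac{\kappa\aq^2}{(\aq+s)^2}\quad(s\geq0),\qquad(s-\mu_+)\psi(s)\ \text{ is nondecreasing for }s>\mu_+ .
\]
Put $s_1=\aq+2\mu_+$. If $s_1\leq3\Lambda$, then
\[
12\Lambda\geq(3\Lambda-\mu_+)\psi(3\Lambda)\geq(s_1-\mu_+)\psi(s_1)\geq\frac{\kappa\aq^2}{4(\aq+\mu_+)} .
\]
If $s_1>3\Lambda$, then, as $\aq\leq\Lambda$,
\[
\kappa\aq^2\leq4(\aq+3\Lambda)^2\leq16\Lambda(\aq+s_1)=32\Lambda(\aq+\mu_+).
\]
In both cases $\theta^\circ\leq\aq/(\aq+\mu_+)\leq48/S$. The last assertion follows from Remark~\ref{rem:dim}.
\end{proof}

To see that the theorem is sharp, set $m=1$ and consider the high-resolution equation of \cite{SDJS},
\[
\ddot x+2\dot x+\gamma\nabla^2f(x)\dot x+(1+\gamma)\nabla f(x)=0 .
\]
The value $\gamma=1/\sqrt\kappa$ models the standard Nesterov algorithm. We write the equation in the Hessian-free form (cf.\ \cite{CL})
\begin{equation}\label{eq:hr}
\dot x=u-x-\gamma\nabla f(x),\qquad\dot u=x-u-\nabla f(x),
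\end{equation}
which, with $y=x$, is controllable and observable for $0\leq\gamma<1$.

\begin{theorem}
For \eqref{eq:hr} with $1/\sqrt\kappa\leq\gamma<1$,
\[
\frac1{12S}\leq\frac\gamma2\leq\theta\leq\theta^\circ\leq\frac{48}S\leq288\gamma .
\]
\end{theorem}
\begin{proof}
The usual Lyapunov function $V=f(x)-f(0)+\frac12\|u\|^2$ satisfies
\[
\dot V\leq-\langle\nabla f(x),x\rangle+\langle u,x-u\rangle\leq-V,
\]
and so $\aq\geq a\geq1/2$. The eigenvalues of $A_\tau$ solve $s^2+2s+\tau(1+\gamma+\gamma s)=0$. If $\re\tau>0$ and $\re s>0$, then
\[
0\geq\re\big[(s^2+2s)(1+\gamma+\gamma\bar s)\big]\geq|s|^2(\gamma\re s+\gamma-1).
\]
Hence $\mu_+\leq1/\gamma-1$ and $\theta\geq\gamma/2$. For $\tau\in[1,\kappa]$, real eigenvalues have modulus at most $2+\gamma\kappa$ and complex ones at most $\sqrt{2\kappa}$. Thus $\Lambda\leq3\gamma\kappa$ and $S\geq1/(6\gamma)$. Theorem~\ref{th:trade} completes the chain.
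\end{proof}

The best order compatible with a speed-up $S$ is therefore $1/S$, up to absolute constants, throughout the range from the gradient flow to full acceleration. In particular, the high-resolution model of Nesterov's algorithm has order $\Theta(1/\sqrt\kappa)$, just as \eqref{eq:pol} does.

\section*{Appendix}
The results above concern the limit $\eps\downarrow0$ with $\kappa$ fixed. Here we show that a cost exponential in $\sqrt\kappa$ already appears at a fixed accuracy and within one relaxation time. We allow initial speeds up to $\sqrt L$, so that the kinetic energy may be as large as the potential energy at unit distance from $x^\star$. All constants in this Appendix are absolute.

\begin{theoremA}
There are $\eps_0,c_0>0$ with the following property. Let $\kappa\geq4$ and $0<\bar b\leq c_0\sqrt\kappa$. Suppose that an integrator approximates the solution of \eqref{eq:pol} on $0\leq t\leq1/(\bar b\sqrt m)$ with error at most $\eps_0$, for all $f\in\F_{m,L}$ on $\R^4$ and all data with $\|x(0)-x^\star\|\leq1$, $\|\dot x(0)\|\leq\sqrt L$. Then it needs at least $\exp(c_0\sqrt\kappa/\bar b)$ evaluations.
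\end{theoremA}
\begin{proof}
Rescale so that $L=1$. The friction is then $b=\bar b/\sqrt\kappa\leq c_0$ and the time interval is $[0,1/b]$. We now read the clock from the argument of $w\in\Cx$ rather than from its modulus, and take
\[
f_\emptyset(w,z)=\frac{|w|^2+|z|^2}4+\frac\zeta2\,\chi\Big(\frac{|w|}{|z|}\Big)\frac{\re(\bar w^2z^2)}{|w|^2}.
\]
The last term is homogeneous of degree two and smooth away from the origin. Hence $f_\emptyset\in\F_{1/3,2/3}$ for a small constant $\zeta>0$. The reference solution is $y_\emptyset=(w(t),0)$, with $w(t)=e^{(-b/2+i\Omega)t}$ and $\Omega^2=1/2-b^2/4$.

Let $\mathcal L$ be the operator of the third step for the frictionless equation, with $\tau_0$ and $\Omega^2$ replaced by $1/2$. It corresponds to the system
\[
\ddot X_1-\sqrt2\dot X_2+\zeta X_1=0,\qquad\ddot X_2+\sqrt2\dot X_1-\zeta X_2=0,
\]
with characteristic polynomial $s^4+2s^2-\zeta^2$. There is one positive root $\nu=\sigma$, for which $\ell$ may be taken real. The other roots are simple and have nonpositive real part. We denote by $\|Z\|'$ a Euclidean norm of the component of $Z$ in their invariant subspace, chosen so that it does not increase along $\dot Z=\mathcal LZ$.

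Suppose that $N=\lceil e^{\sigma/(4b)}\rceil$ evaluations suffice. Define $f_J$ as in the fourth step, with $M=2N$. Since $|w(t)-w(t')|\geq c|t-t'|$ on $[0,t_0]$, the balls are disjoint, $f_J\in\F_{1/4,1}$, and the derivation of \eqref{eq:kick} is unchanged. As in Theorem~\ref{th:lower}, there is a set $J$ with $|J|\geq N$ and $\|y_J-y_\emptyset\|\leq2\eps_0$ on $[0,1/b]$. On this interval $|w(t)|\geq e^{-1/2}$, so \eqref{eq:Z} holds with $\|\mathcal R\|\leq K(\eps_0+b)\|Z\|$.

For small $\eps_0$ and $b$, \eqref{eq:kick} gives $\|Z\|\leq K/N$ on $[0,t_0]$ and $\ell(Z(t_0))\geq c/N$. Thus $Z(t_0)$ lies in a fixed cone $\ell(Z)\geq c_2\|Z\|'$. Decrease $\eps_0$ and $c_0$ if necessary. Then, as long as $|p|\leq\eps_0\|Z\|$, the vector field points into the cone on its boundary, and $(d/dt)\ell(Z)\geq(\sigma/2)\ell(Z)$ inside it.

We check that this condition on $p$ persists. Until $\|Z\|$ first reaches $N^{-1/2}$, the component $w_J$ solves the same linear equation as $w$, up to a force of size $K/N$. Hence $|w_J-w|\leq K/(bN)$. For $t\geq t_0$ we have $|w(t)|\leq|w(t_j)|-cb$ for every $j\geq1$, and $1/N=o(b^2)$. During this stage $y_J$ therefore stays outside the balls and $p=0$. Afterwards the growth of $\ell(Z)$ keeps $\|Z\|\geq cN^{-1/2}$, whereas $|p|\leq K/N$.

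We conclude that $\ell(Z(1/b))\geq cN^{-1}e^{\sigma/(2b)}\geq ce^{\sigma/(4b)}$. On the other hand, the decay of the energy gives $\|Z\|\leq K$. This is a contradiction if $c_0$ is small.
\end{proof}

\end{document}
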